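# The Information Lost by Estimating Functions in Independent Component Analysis with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In noise-free independent component analysis, the efficient score is an estimating function: it stays unbiased for all zero-mean sources. We show that this always fails under nondegenerate Gaussian noise, provided that there are at least two sources, at least as many sensors as sources, and the sources have densities with bounded support. In this setting we find the closure of the set of estimating functions and determine exactly the parameter directions in which they lose no information. We also compute their worst-case efficiency over unit-variance sources and remixing directions. Let $V$ be the covariance of the noise in the weighted least squares estimate of the sources. If $V=\mathrm{diag}(v_i)$, the worst-case efficiency is $\min_{i<j}(1+v_iv_j)/\{(1+v_i)(1+v_j)\}$. For every other $V$, however small, it is zero.

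## 1 Introduction

Independent component analysis (ICA) estimates a mixing matrix without knowing the distributions of the sources. For the model $x=As$, Amari and Cardoso (1997) showed that the efficient score belongs to the class of estimating functions, whose expectations vanish for all source distributions. Restricting attention to this class therefore costs nothing. Efficient estimators for this model were developed by Chen and Bickel (2006) and, more recently, by Starck (2025).

Kawanabe and Murata (2000) carried the method over to the model

$$x=As+\xi,\qquad \xi\sim N(0,\Sigma).\tag{1.1}$$

They described the polynomial estimating functions by Hermite polynomials and built a consistent algorithm from them. They left the general, non-polynomial form undetermined. Their construction raises a question that we have not seen studied: does the restriction to estimating functions still cost nothing?

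Amari and Kawanabe (1997) showed that, in a general semiparametric model, the answer depends on a curvature of the nuisance family. Their criterion involves projections that are not explicit in (1.1). Later work on noisy ICA treats consistent estimation (Bonhomme and Robin, 2009), the evaluation of candidate solutions (Kumar et al., 2024) and identifiability (Forré, 2026). Balanov, Bendory and Edidin (2026) prove that moment methods are nearly efficient at low signal-to-noise ratio, in models whose latent distribution is known. These results do not decide our question.

We answer it for sources that have densities with bounded support, when unbiasedness is required for all such zero-mean sources. Some information is always lost, and we find all directions in which none is lost. The loss is more than a gap to an abstract bound, because equations in sample cumulants improve on every estimating function. We also find the worst-case size of the loss, which changes abruptly when the noise becomes correlated between the recovered sources.

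Section 2 introduces the notation and two analytic lemmas. Section 3 identifies the information carried by estimating functions. Section 4 classifies the directions without loss, and Section 5 measures the loss. The last section discusses the scope of the results.

## 2 Mathematical Preliminaries

### 2.1 The Model and Its Scores

In (1.1), $A$ is an $n\times m$ matrix of rank $m\ge2$, $\Sigma$ is positive definite, and $\xi$ is independent of $s$. The parameter is $\theta=(A,\Sigma)$. The matrix $\Sigma$ may be known or may range over a smooth family, such as the diagonal matrices.

A source law $\kappa=\kappa_1\otimes\cdots\otimes\kappa_m$ is *admissible* if each $\kappa_i$ has mean zero and a density with bounded support. The true law is assumed admissible. Norms, inner products and orthogonal projections $\Pi$ refer to $L^2$ of the true distribution. The letter $K$ denotes constants that may change.

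Put

$$V=(A^T\Sigma^{-1}A)^{-1},\quad W=V^{-1},\quad A^+=VA^T\Sigma^{-1},\quad y=A^+x=s+\zeta,$$

so that $\zeta\sim N(0,V)$. The residual $x-Ay$ is independent of $(s,y)$. Hence $L^2=L^2(y)\oplus\mathcal R$, where $\mathcal R=\{f:E[f|y]=0\}$. We write $p$ for the density of $y$ and $\phi_V$ for that of $\zeta$.

Join distinct indices $i,j$ when $V_{ij}\ne0$, and call the connected components *blocks*. The matrix $W$ has the same blocks. We call $V$ *irreducible* if there is only one. This holds unless the columns of $A$ split into two groups that are orthogonal in the metric $\Sigma^{-1}$, so it holds for almost every $A$.

For a direction $\dot\theta=(\dot A,\dot\Sigma)$ with score $u$, put

$$B=A^+\dot A,\qquad C=A^+\dot\Sigma(A^+)^T.\tag{2.1}$$

Then $\bar u=E[u|y]$ is the score at $\varepsilon=0$ of the model $y=(I_m+\varepsilon B)s+\zeta$ with $\zeta\sim N(0,V+\varepsilon C)$. We call $(AB,0)$ a *remixing direction*. Such a direction leaves the residual unchanged, so $u=\bar u$.

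### 2.2 Two Transforms

For $f\in L^2(y)$, let $F(s)=\int f(y)\phi_V(y-s)dy$. Jensen's inequality gives $p\ge K^{-1}\phi_V$. Thus $f\in L^2(\phi_V)$, and $F$ is entire with

$$|F(s)|\le K\|f\|e^{K|s|^2},\qquad s\in\mathbb C^m.\tag{2.2}$$

The contravariant Hermite polynomials are defined by

$$\sum_r t^r\widetilde H_r(y)/r!=\exp(t\cdot y-t^TVt/2).$$

They satisfy $E[\widetilde H_r|s]=s^r$. Consequently, if $F=\sum c_rs^r$, then $f=\sum c_r\widetilde H_r$. The latter series, grouped by degree, converges in $L^2(\phi_V)$.

Let $M_i$ be the moment generating function of $\kappa_i$. Put

$$M(t)=\prod_i M_i(t_i),\qquad \mu_i=M_i'/M_i,\qquad \kappa_t=e^{t\cdot s}\kappa/M(t).$$

On the real line, $\mu_i$ is bounded and strictly increasing, and $\mu_i(0)=0$. Our second transform is

$$\Phi_f(t)=\frac{E[fe^{t\cdot y}]}{E[e^{t\cdot y}]}=\int F(s+Vt)\,\kappa_t(ds).\tag{2.3}$$

It determines $f$, and $M\Phi_f$ is entire. With $\psi_i=-\partial_i\log p$, we have

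$$\Phi_{y_i}=\eta_i:=\mu_i(t_i)+(Vt)_i,\qquad \Phi_{\psi_i}=t_i,\qquad \Phi_{\bar u}=\sum_{i,j}B_{ij}t_i\mu_j(t_j)+\tfrac12t^TCt.\tag{2.4}$$

A function of $t$ is *additive* if it has the form $\sum_i\alpha_i(t_i)$.

### 2.3 Laplace Transforms of Measures on a Box

Let $[b_i^-,b_i^+]$ be the convex hull of the support of $\kappa_i$. Put $h_i(z)=\max(b_i^-\mathrm{Re}\,z,\,b_i^+\mathrm{Re}\,z)$ and $h(t)=\sum h_i(t_i)$. The next lemma is a simple case of a classical theorem of Ahlfors–Heins type.

**Lemma 1** Let $\nu$ be a probability measure with the same support as $\kappa$. As $R\to\infty$, the functions $\ell_R(z)=R^{-1}\log|\int e^{Rz\cdot s}d\nu|$ converge to $h$ in $L^1_{\rm loc}(\mathbb C^m)$, together with their first derivatives. The same holds for each single factor $\kappa_i$.

**Proof** We have $\ell_R\le h$, and $\ell_R\to h$ at real points. Where the signs of all $\mathrm{Re}\,z_i$ are fixed, $\ell_R-h$ is plurisubharmonic. The mean value inequality on polydiscs with real centres therefore gives $L^1_{\rm loc}$ convergence in each such region.

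A family of subharmonic functions that is locally bounded above, and has no subsequence tending locally uniformly to $-\infty$, is precompact in $L^1_{\rm loc}$. Moreover, $L^1_{\rm loc}$ convergence of subharmonic functions implies that of their first derivatives (Hörmander, 1994, Section 3.2). These two facts finish the proof. □

Fix $\rho,\delta>0$. Call $z\in\mathbb C$ *$R$-good for $\kappa_i$* if, throughout the disc $D(z,\rho)$,

$$\log|M_i|\ge h_i-\delta R,\qquad |\mu_i-b_i^\pm|\le\delta,$$

where the sign is that of $\mathrm{Re}\,z$.

**Lemma 2** The points of $D(0,2R)$ that are not $R$-good have area $o(R^2)$.

**Proof** By Jensen's formula, $M_i$ has $O(R)$ zeros in $D(0,3R)$. Discard the points within $2\rho$ of a zero or of the imaginary axis. They have area $O(R)$.

At a remaining point $z$, the supremum of $|\mu_i-b_i^\pm|$ on $D(z,\rho)$ is at most a constant times its integral over $D(z,2\rho)$. By Lemma 1, its integral over $D(0,3R)$ is $o(R^2)$. Fubini's theorem and Markov's inequality give the second condition outside area $o(R^2)$.

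Lemma 1 also gives $\log|M_i(z)|\ge h_i(z)-\delta R/2$ outside area $o(R^2)$. The bound on $\mu_i$ extends this to the first condition when $R$ is large. □

## 3 Estimating Functions and Cumulant Equations

By an *estimating function* at $\theta$ we mean a function of $x$ that is square integrable and has mean zero under every admissible source law. This corresponds to condition I of Kawanabe and Murata (2000). Let $\mathcal E$ be the closed span in $L^2(y)$ of the polynomials $\widetilde H_r$ for which some $r_i=1$.

**Theorem 1** For $f\in L^2(y)$, the following are equivalent.

(a) $f\in\mathcal E$.

(b) Every monomial in the Taylor series of $F$ has an exponent equal to one.

(c) $f$ has mean zero under every admissible law.

The closure of the set of estimating functions is $\mathcal R\oplus\mathcal E$.

**Proof** By (2.2), (a) implies (b). Termwise integration shows that (b) implies (c).

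Assume (c). By continuity, $F$ integrates to zero against every product of compactly supported zero-mean probability measures. These measures span the compactly supported signed measures with zero first moment. The latter include the finite differences at the origin of every order other than one. Hence $\partial^rF(0)=0$ whenever no $r_i$ equals one, which is (b).

Assume (b), and let $f_d$ be the part of degree $d$ in the Hermite series of $f$. For $0<\varrho<1$, Mehler's formula gives

$$U_\varrho f(y):=\sum_d\varrho^df_d(y)=Ef(\varrho y+\sqrt{1-\varrho^2}\,\zeta').$$

Here $\zeta'$ is a copy of $\zeta$. Thus $\|U_\varrho f\|^2\le\int f^2p_\varrho$, where $p_\varrho$ is the density of $\varrho s+\zeta$. Since $M\ge1$ at real points and $s$ is bounded,

$$p_\varrho/\phi_V\le M(\varrho Wy)\le M(Wy)\le Kp/\phi_V.$$

The operators $U_\varrho$ are therefore uniformly bounded on $L^2(y)$. Polynomials are dense in this space, so $U_\varrho f\to f$ as $\varrho\to1$.

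For $q>2$, Hölder's inequality and Gaussian hypercontractivity (Janson, 1997, Chapter 5) give

$$\|f_d\|\le K_q\|f_d\|_{L^q(\phi_V)}\le K_q(q-1)^{d/2}\|f_d\|_{L^2(\phi_V)}.$$

Choosing $\varrho^2(q-1)<1$ shows that the series for $U_\varrho f$ converges in $L^2(y)$. This proves (a).

Finally, conditional expectation given $y$ does not depend on $\kappa$, so every estimating function lies in $\mathcal R\oplus\mathcal E$. Conversely, the polynomials in this space are dense in it and are estimating functions. □

The nuisance tangent space $\mathcal T$ is the closed span of the functions $E[a(s_i)|y]$, with $a$ bounded and $Ea(s_i)=Es_ia(s_i)=0$. It is contained in the closed space

$$\mathcal N=\{w\in L^2(y):\ \Phi_w\text{ is additive},\ \Phi_w(0)=0,\ \nabla\Phi_w(0)=0\}.$$

Moreover, $\mathcal N\perp\mathcal E$. Indeed, $\langle w,\widetilde H_r\rangle=\partial^r(M\Phi_w)(0)$, and $M\Phi_w$ is a sum of products of one-variable functions whose first derivatives vanish at zero. We thus obtain three quadratic forms in $\dot\theta$:

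$$J_{\rm est}=\|\Pi_{\mathcal R\oplus\mathcal E}u\|^2\ \le\ J_{\rm cum}=\|u-\Pi_{\mathcal N}u\|^2\ \le\ J_*=\|u-\Pi_{\mathcal T}u\|^2.\tag{3.1}$$

The last is the efficient information (Bickel et al., 1993). To interpret the other two, fix the scales of the columns of $A$ and suppose that $J_{\rm est}$ is nonsingular. Under the usual regularity conditions, the sandwich formula and Theorem 1 show that $J_{\rm est}^{-1}$ is the infimum of the asymptotic covariances obtained from estimating functions.

For $J_{\rm cum}$, observe that

$$\chi_r=\partial_t^r\{e^{t\cdot y}/Ee^{t\cdot y}\}\big|_{t=0}$$

is the influence function of the sample cumulant with multi-index $r\ne0$. Call $r$ *mixed* if it has at least two nonzero entries. By the definition of $\mathcal N$, its orthogonal complement among centred functions is the closed span of $\mathcal R$, the $y_i$ and the mixed $\chi_r$.

At the true $\theta$, the following equations hold for every admissible $\kappa$:

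- The $y_i$ and the polynomials in $\mathcal R$ have mean zero.
- The mixed cumulants of $y$ equal $V_{ij}$ in order two and vanish in higher orders.

Take $\dim\theta$ finite linear combinations of their sample versions, with influence functions close to the projected scores $u-\Pi_{\mathcal N}u$. By the delta method, the local root has asymptotic covariance arbitrarily close to $J_{\rm cum}^{-1}$. We call these systems *cumulant equations*. In both classes, the weights may be tuned to the distribution at which the variance is evaluated.

## 4 Directions without Loss of Information

**Theorem 2** Let $\kappa$ be admissible, and let $B,C$ be associated with $\dot\theta$ by (2.1). The following are equivalent.

(a) $J_{\rm est}(\dot\theta)=J_*(\dot\theta)$.

(b) $J_{\rm est}(\dot\theta)=J_{\rm cum}(\dot\theta)$.

(c) $B_{ij}=C_{ij}=0$ for distinct $i,j$ in the same block, and $C_{ij}=(BV+VB^T)_{ij}$ for $i,j$ in different blocks.

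The remixing direction with $B=e_1e_2^T$ violates (c) for every $V$. Thus some information is always lost. For irreducible $V$, condition (c) says that $B$ and $C$ are diagonal, and this has the following consequence.

**Corollary 3** Let $\kappa$ be admissible, $V$ irreducible, and $J_{\rm est}$ nonsingular once the column scales are fixed. Let $\gamma(\theta)$ be a smooth function that is invariant under column scaling and has nonzero derivative in some remixing direction. Then some system of cumulant equations estimates $\gamma$ with asymptotic variance strictly below the infimum over all estimating functions.

The main step is a rigidity property, in which we also allow $m=1$.

**Proposition 4** Let $\kappa$ be admissible, $V$ irreducible and $f\in\mathcal E$. Suppose that $\Phi_f-S$ is additive, where

$$S(t)=\sum_{i\ne j}B_{ij}t_i\mu_j(t_j)+\sum_{i<j}C_{ij}t_it_j.$$

Then $f$ is linear and all coefficients of $S$ vanish.

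For $m=1$, the space $\mathcal E$ is spanned by $y$ and there is nothing to prove. In Sections 4.1–4.3 we take $m\ge2$ and write $\Phi=\Phi_f$. Rescale the coordinates so that $W_{ii}=1$. Then $\lambda=\max_{i\ne j}|W_{ij}|<1$, and we fix $\lambda'\in(\lambda,1)$.

### 4.1 Growth of the Transform

The proof of the next lemma compares a function with its values at contracted arguments. This device is familiar from characterization problems (Kagan, Linnik and Rao, 1973).

**Lemma 3** The function $\Phi$ is polynomially bounded on $\mathbb R^m$. For every $\epsilon>0$,

$$|M(t)\Phi(t)|\le K_\epsilon e^{h(t)+\epsilon|t|},\qquad t\in\mathbb C^m.\tag{4.1}$$

**Proof** Put $\alpha_i(z)=\Phi(ze_i)$. Since $\Phi(0)=0$ and $S$ vanishes on the axes, $\Phi=S+\sum\alpha_i(t_i)$. By Theorem 1, $F=\sum s_iG_i(s_{-i})$ with entire $G_i$, where $s_{-i}$ omits the $i$-th coordinate. As $\kappa_t$ is a product measure,

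$$\Phi(t)=\sum_i\eta_i(t)\int G_i\big((s+Vt)_{-i}\big)\,\kappa_t(ds).$$

Suppose that $\eta_i(t)=0$ for all $i\ne j$ and that $|\mu(t)|\le K$. Only the $j$-th term remains. In it, $G_j$ is evaluated on a fixed bounded set, because $(Vt)_{-j}=-\mu(t)_{-j}$. The total variation of $\kappa_t$ is at most $e^{h(t)}/|M(t)|$, and equals one for real $t$. Writing it as $|\kappa_t|$, we obtain

$$|\alpha_j(t_j)|\le\sum_{i\ne j}|\alpha_i(t_i)|+K(1+|t|^2)|\kappa_t|.\tag{4.2}$$

We seek such points in the form $t=zWe_j+\tau$ with $\tau_j=0$. Then $t_j=z$, and the required equations are

$$\mu_i(W_{ij}z+\tau_i)+(V\tau)_i=0,\qquad i\ne j.\tag{4.3}$$

*Real points.* For real $z$, the left side of (4.3) is the gradient in $\tau$ of a strongly convex function. A real solution therefore exists. It is bounded uniformly in $z$, since the $\mu_i$ are bounded.

Let $a(R)$ be the maximum of all $|\alpha_i|$ on $[-R,R]$. For large $R$, (4.2) gives $a(R)\le m\,a(\lambda'R)+KR^2$. Hence $a$ grows polynomially, which proves the first assertion.

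*Complex points.* Fix $j$ and the sign of $\mathrm{Re}\,z$. In (4.3), replace $\mu_i$ by the appropriate endpoint $b_i^\pm$ whenever $W_{ij}\ne0$. The resulting system does not involve $z$. By strong convexity, it has a real solution $\tau^*$ with nonsingular Jacobian.

Choose a small closed complex ball around $\tau^*$ on which $M_i(\tau_i)\ne0$ for all $i$ with $W_{ij}=0$. By Rouché's theorem in several variables, every sufficiently small holomorphic perturbation of the system has a solution in this ball. Choose $\rho$ larger than the norms of all points in these finitely many balls, and let $\delta$ be small.

Call $z\in D(0,2R)$ *regular* if $W_{ij}z$ is $R$-good for $\kappa_i$ whenever $W_{ij}\ne0$. By Lemma 2, the other points have area $o(R^2)$. At a regular point, (4.3) has a solution such that

$$|t_i|\le\lambda|z|+\rho\ \ (i\ne j),\qquad |\mu(t)|\le K,\qquad e^{h_i(t_i)}/|M_i(t_i)|\le Ke^{\delta R}\ \ (\text{all }i).$$

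The functions $\beta_i=M_i\alpha_i$ are entire. Set

$$\Delta(R)=\max_i\sup_{|z|\le R}\big(\log|\beta_i(z)|-h_i(z)\big)^+ .$$

By (2.2) and (2.3), $\Delta(R)=O(R^2)$. At regular points, for large $R$, (4.2) and $|M_j|\le e^{h_j}$ give

$$\log|\beta_j(z)|-h_j(z)\le\Delta(\lambda|z|+\rho)+K\delta R.$$

At the other points, the left side is at most $\Delta(2R)$. Apply the mean value inequality to $\log|\beta_j|$ on discs of radius $\delta R$ centred in $D(0,R)$. For small fixed $\delta$, it yields

$$\Delta(R)\le\Delta(\lambda'R)+K\delta R+o(1)\Delta(2R),\tag{4.4}$$

with $K$ independent of $\delta$.

Choose $R_0$ so that (4.4) holds for $R\ge R_0$ with the $o(1)$ factor at most $(1-\lambda')/8$. For $c>0$, the number $D_c=\sup_{R\ge R_0}\Delta(R)/(R+cR^2)$ is finite. Applying (4.4) for $R\ge R_0/\lambda'$ gives

$$D_c\le\max\Big\{\Delta(R_0/\lambda')/R_0,\ \tfrac{1+\lambda'}2D_c+K\delta\Big\}.$$

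So $D_c$ is bounded independently of $c$, and $D=\limsup\Delta(R)/R$ is finite. Now (4.4) gives $D\le\lambda'D+K\delta$ for every small $\delta$. Hence $D=0$.

Since $M\Phi=MS+\sum_i\beta_i\prod_{k\ne i}M_k$, the bound (4.1) follows. □

### 4.2 Removal of Poles

Write $p(y)=\phi_V(y)P(Wy)$, where

$$P(z)=\int e^{z\cdot s-s^TWs/2}\kappa(ds).$$

The irreducibility of $V$ enters through the zeros of $P$.

**Lemma 4** No irreducible component $Z$ of $\{P=0\}\subset\mathbb C^m$ satisfies $Z+\mathbb Cd=Z$ for a nonzero real vector $d$.

**Proof** We first record a general fact. If $d$ is tangent to $Z$ along an open piece of its smooth locus, then $Z$ and its small translates along $d$ share an open piece. Irreducibility then gives $Z+\mathbb Cd=Z$. In particular, this conclusion holds if a nonzero entire function vanishes on $Z+\mathbb Cd$, since transversality would make that set contain an open set.

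Let $\mathcal K=\{k:Z+\mathbb Ce_k=Z\}$, and suppose that $Z+\mathbb Cd=Z$ with $d$ real. For $z\in Z$ and real $a$,

$$0=P(z+ad)/M(ad)=\int e^{z\cdot s-s^TWs/2}\kappa_{ad}(ds).$$

As $a\to\infty$, each coordinate $k$ with $d_k\ne0$ concentrates at an endpoint, while the others keep their laws. The limit of the integral is an entire function of $z$ that vanishes on $Z$ and is positive at real points. It depends on each such $z_k$ only through an exponential factor. Hence

$$d_k\ne0\ \Longrightarrow\ k\in\mathcal K.\tag{4.5}$$

Next let $k\in\mathcal K$. Define $P_k$ like $P$, with the $k$-th source omitted, and regard it as a function on $\mathbb C^m$. For $z\in Z$ and all complex $a$,

$$0=P(z+ae_k)=\int e^{(a+z_k)s_k-s_k^2/2}P_k(z-s_kWe_k)\,\kappa_k(ds_k).$$

By uniqueness of Laplace transforms, $P_k(z-s_kWe_k)=0$ on the support of $\kappa_k$. That support has an accumulation point, so $P_k$ vanishes on $Z+\mathbb CWe_k$. Thus $Z$ is invariant along $We_k$.

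By (4.5), $\mathcal K$ contains every $l$ with $W_{lk}\ne0$. As $W$ is irreducible, a nonempty $\mathcal K$ must contain all indices. This would give $Z=\mathbb C^m$, which is impossible. So $\mathcal K$ is empty, and (4.5) forces $d=0$. □

**Lemma 5** The function $F$ has zero exponential type. That is, $|F(s)|\le K_\epsilon e^{\epsilon|s|}$ on $\mathbb C^m$ for every $\epsilon>0$.

**Proof** The Laplace transform of $fp$ is $(M\Phi)(t)e^{t^TVt/2}$. By (4.1), we may invert it along $t=Wy+i\omega$. This gives

$$f(y)p(y)=\phi_V(y)Q(Wy),\qquad Q(z)=E\big[(M\Phi)(z+i\omega)\big],\quad\omega\sim N(0,W).$$

The function $Q$ is entire and also satisfies (4.1). Thus $f(y)=g(Wy)$ almost everywhere, where $g=Q/P$ is meromorphic.

Since $\partial_i\widetilde H_r=r_i\widetilde H_{r-e_i}$, the Hermite series of $f$ shows that $\prod_i\partial_i^2f=0$ in the sense of distributions. By analytic continuation, $\prod_iD_i^2g=0$, where $D_i$ denotes differentiation along $We_i$.

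Suppose that $g$ has a pole along a component $Z$ of $\{P=0\}$. Near a generic point of $Z$, write $g=g_0/\pi^k$, where $\pi$ is a local coordinate defining $Z$, $k\ge1$, and $g_0$ is holomorphic and nonzero. The most singular term of $\prod_i D_i^2g$ is a nonzero multiple of

$$g_0\,\pi^{-k-2m}\prod_i(D_i\pi)^2 .$$

So some $D_i\pi$ vanishes on an open piece of $Z$. Then $Z$ is invariant along $We_i$, contrary to Lemma 4. Hence $g$ is entire.

Apply the mean value inequality to

$$R^{-1}\log|g(Rz)|=R^{-1}\log|Q(Rz)|-R^{-1}\log|P(Rz)|$$

on unit balls centred in $\{|z|\le1\}$. The first term is at most $h(z)+\epsilon|z|+o(1)$. The function $R^{-1}\log|P(Rz)|$ converges to $h$ in $L^1_{\rm loc}$ by Lemma 1. Therefore $g$ has zero exponential type, and so does its Gaussian average $F$. □

### 4.3 Reduction to Polynomials

**Proof of Proposition 4** We first show that $F$ is a polynomial. Let $\|\cdot\|_\sigma$ be the $L^2$ norm for $N(0,\sigma^2I_m)$, and let the sources be bounded by $L$. Choose $\delta>0$ with $e^{mL\sqrt\delta}\le3/2$. Write $F_d$ for the homogeneous part of $F$ of degree $d$, and put $G=\sum_{d\le\delta\sigma^2}F_d$.

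Lemma 5 and Cauchy's estimate give $|F_d(a)|\le K_\epsilon(e\epsilon|a|/d)^d$. Hence

$$\Big\|\sup_{|s|_\infty\le L}|F_d(\cdot+s)|\Big\|_\sigma\le K_\epsilon\Big(\frac{e\epsilon\,(\sigma\sqrt{2d+m}+L\sqrt m)}d\Big)^d.$$

For $d>\delta\sigma^2$, this is at most $K_\epsilon2^{-d}$ if $\epsilon$ is small enough in terms of $\delta$. The sum over these $d$ tends to zero as $\sigma\to\infty$.

For a polynomial $H$ of degree at most $\delta\sigma^2$, expansion in Hermite polynomials gives $\|\partial_iH\|_\sigma\le\sqrt\delta\|H\|_\sigma$. Taylor's formula then yields

$$\Big\|\sup_{|s|_\infty\le L}|G(\cdot+s)-G|\Big\|_\sigma\le(e^{mL\sqrt\delta}-1)\|G\|_\sigma\le\tfrac12\|G\|_\sigma.$$

For real $a$, (2.3) expresses $\Phi(Wa)$ as an average of $F(a+s)$ over $|s|_\infty\le L$. Combining the two estimates,

$$\|F\|_\sigma\le2\|\Phi(W\cdot)\|_\sigma+o(1).$$

By Lemma 3, $\int_{|a|\le\sigma}|F|^2=O(\sigma^{2N})$ for some $N$. Every mollification of $F$ therefore has zero exponential type and is $O(|a|^N)$ on $\mathbb R^m$. By Bernstein's theorem, such a function is a polynomial of degree at most $N$ (Boas, 1954, Chapter 6, applied in each variable). Passing to the limit, $F$ is a polynomial.

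Suppose its degree is $d\ge3$. For real $t$, we have $R^{-d}\Phi(Rt)\to F_d(Vt)$ and $R^{-d}S(Rt)\to0$. Thus $F_d(Vt)$ is additive, say $F_d(Vt)=\sum a_it_i^d$. By Theorem 1, $F_d(e_j)=0$. Taking $t=We_j$ gives

$$\sum_ia_i(W_{ij})^d=0\qquad\text{for all }j.$$

The matrix with entries $(W_{ij})^d$ is positive definite by Schur's product theorem. Hence $F_d=0$, a contradiction.

We are left with $F=\sum_{i<j}c_{ij}s_is_j+\sum c_is_i$, so that $\Phi=\sum c_{ij}\eta_i\eta_j+\sum c_i\eta_i$. Set all variables except $t_i,t_j$ to zero, and apply $\partial_i\partial_j$ to $\Phi-S$. The result is zero. It is also a linear combination of the linearly independent functions

$$1,\qquad \mu_i'(t_i),\qquad \mu_j'(t_j),\qquad \mu_i'(t_i)\mu_j'(t_j),$$

and the last coefficient is $c_{ij}$. Thus all $c_{ij}$ vanish. The identity then reads $B_{ij}\mu_j'+B_{ji}\mu_i'+C_{ij}=0$, so these coefficients vanish too. □

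### 4.4 Assembling the Blocks

**Proof of Theorem 2** By (3.1), (a) implies (b).

Assume (b). Then $f=\bar u-\Pi_{\mathcal N}u$ belongs to $\mathcal E$, and $\Phi_f-S$ is additive by (2.4).

For a block $I$, let $\mathcal E_I$ be the analogue of $\mathcal E$ for $y_I$. Different blocks of $y$ are independent, and $\widetilde H_r$ factorizes over the blocks. Hence $E[f|y_I]\in\mathcal E_I$. Its transform is $\Phi_f(t_I,0)$, so Proposition 4 gives the first half of (c).

Now put

$$f_0=\sum B_{ij}\psi_iy_j,$$

where the sum runs over $i,j$ in different blocks. The function $\psi_i$ depends only on the block of $i$. So $f_0\in\mathcal E$ by Theorem 1, and $\Phi_{f_0}=\sum B_{ij}t_i\eta_j$.

Set $D=C-BV-VB^T$. Up to an additive function, $\Phi_{f-f_0}$ equals $\sum D_{ij}t_it_j$, summed over $i<j$ in different blocks. By uniqueness of the transform,

$$f-f_0=\sum D_{ij}\psi_i\psi_j+(\text{a sum of functions of single blocks}).\tag{4.6}$$

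For $i\in I$, put $\psi_i^\circ=\psi_i-\Pi_{\mathcal E_I}\psi_i$. These functions are linearly independent. Indeed, suppose that $\sum a_i\psi_i\in\mathcal E_I$. Its transform $a\cdot t$ is additive, so Proposition 4 makes the function linear. Then $a\cdot t=c\cdot(\mu(t)+Vt)$ on the block for some $c$. As the $\mu_i$ are bounded and nonconstant, $c=0$ and $a=0$.

For $k,l$ in different blocks $I,I'$, the product $\psi_k^\circ\psi_l^\circ$ is orthogonal to $\mathcal E$, as one checks on the factorized polynomials $\widetilde H_r$. Its inner product with (4.6) gives

$$\sum_{i\in I,\,j\in I'}\langle\psi_k^\circ,\psi_i^\circ\rangle D_{ij}\langle\psi_j^\circ,\psi_l^\circ\rangle=0.$$

Both Gram matrices are nonsingular. Hence $D_{ij}=0$, which completes (c).

Finally, assume (c). By (2.4), $\bar u-f_0$ is the score $u_0$ given by the diagonal parts of $B$ and $C$. It suffices to prove that $u_0\in\mathcal T$, since then $\bar u\in\mathcal E\oplus\mathcal T$ and (a) follows.

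Let $f\in L^2(y)$ be orthogonal to $\mathcal T$. The entire function $F_i(a)=\int F(a,s_{-i})\kappa_{-i}(ds_{-i})$ is affine $\kappa_i$-almost everywhere, and hence everywhere. Therefore

$$\langle f,u_0\rangle=\sum_i\Big(B_{ii}E[s_iF_i'(s_i)]+\tfrac12C_{ii}E[F_i''(s_i)]\Big)=0.$$

This proves $u_0\in\mathcal T$. □

**Proof of Corollary 3** Put $\dot\theta=J_{\rm cum}^{-1}\nabla\gamma$. Since $J_{\rm est}\le J_{\rm cum}$, equality of the variances $\nabla\gamma^TJ_{\rm est}^{-1}\nabla\gamma$ and $\nabla\gamma^TJ_{\rm cum}^{-1}\nabla\gamma$ would imply $J_{\rm est}(\dot\theta)=J_{\rm cum}(\dot\theta)$.

By Theorem 2, $B$ and $C$ would then be diagonal, and $u-\Pi_{\mathcal N}u$ would lie in $\mathcal R$. The derivative of $\gamma$ in any direction is the inner product of this function with the score of that direction. Remixing scores lie in $L^2(y)$, so all remixing derivatives would vanish, contrary to assumption.

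The inequality between the two variances is therefore strict. Cumulant equations approach the smaller one by Section 3. □

## 5 The Size of the Loss

In this section the sources have unit variances. Define the *worst-case efficiency*

$$e(V)=\inf J_{\rm est}/J_{\rm cum},$$

where the infimum runs over admissible unit-variance laws and remixing directions with $B$ not diagonal. The denominator is positive by (2.4). The results below also hold with $J_*$ in the denominator.

### 5.1 Uncorrelated Noise

**Theorem 5** Let $V=\mathrm{diag}(v_i)$. For an admissible unit-variance law, put $k_i=\|\psi_i\|^2-(1+v_i)^{-1}>0$. Then $J_{\rm cum}=J_*$, and

$$J_*-J_{\rm est}=\sum_{i<j}k_ik_j\,(C_{ij}-v_jB_{ij}-v_iB_{ji})^2.\tag{5.1}$$

Moreover,

$$e(V)=\min_{i<j}\frac{1+v_iv_j}{(1+v_i)(1+v_j)}.\tag{5.2}$$

**Proof** Put $\sigma_i^2=1+v_i$ and $\rho_i=\psi_i-y_i/\sigma_i^2$. Then $\rho_i$ is orthogonal to $1$ and $y_i$, and $\|\rho_i\|^2=k_i$. This is positive because $y_i$ is not Gaussian. Also,

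$$E[s_i|y]=y_i-v_i\psi_i=y_i/\sigma_i^2-v_i\rho_i.$$

The diagonal entries of $B,C$ contribute an element of $\mathcal T$ to $\bar u$. With $(a,b,c)=(B_{ij},B_{ji},C_{ij})$, the pair $i<j$ contributes $a\psi_iE[s_j|y]+b\psi_jE[s_i|y]+c\psi_i\psi_j$. This equals

$$\frac{a+b+c}{\sigma_i^2\sigma_j^2}y_iy_j+\frac{a-v_ib+c}{\sigma_j^2}\rho_iy_j+\frac{b-v_ja+c}{\sigma_i^2}y_i\rho_j+(c-v_ja-v_ib)\rho_i\rho_j.$$

All these terms, over all pairs, are mutually orthogonal. They are orthogonal to $\mathcal N$, whose elements are now sums of functions of single coordinates. The first three belong to $\mathcal E$, and the fourth is orthogonal to every generator of $\mathcal E$. This proves $J_{\rm cum}=J_*$ and (5.1).

Now take $c=0$. For a given pair, the fraction of information lost is nondecreasing in $k_i$ and $k_j$. Since $\psi_i=E[\zeta_i|y]/v_i$, we have $k_i\le1/(v_i\sigma_i^2)$. This bound is approached by admissible unit-variance laws that converge weakly to the point mass at zero, because Fisher information is weakly lower semicontinuous.

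At the two upper bounds, the pair carries information $a^2/v_i+b^2/v_j$ and loses

$$\frac{(v_ja+v_ib)^2}{v_iv_j\sigma_i^2\sigma_j^2}\le\frac{v_i+v_j}{\sigma_i^2\sigma_j^2}\Big(\frac{a^2}{v_i}+\frac{b^2}{v_j}\Big).$$

This is the Cauchy–Schwarz inequality, with equality at $a=b$. Formula (5.2) follows. □

For example, $e(vI_m)\ge1/2$ for all $v>0$, with equality at $v=1$.

### 5.2 Correlated Noise

For non-diagonal $V$ there is no positive bound, even if finitely many source moments are known. Let $\mathcal E^{(q)}$ consist of the $f\in L^2(y)$ that have mean zero under every admissible law whose marginals share their first $q$ moments with those of $\kappa$. Thus $\mathcal E^{(1)}=\mathcal E$, while $q=2$ corresponds to condition II of Kawanabe and Murata (2000).

**Theorem 6** Let $V$ be non-diagonal and $q\ge1$. Then

$$\inf\|\Pi_{\mathcal E^{(q)}}u\|^2/J_{\rm cum}=0,$$

where the infimum runs over admissible unit-variance laws and remixing directions with $B$ not diagonal. In particular, $e(V)=0$.

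**Proof** Put $\Gamma=(I_m+V)^{-1}$ and $\varphi=\phi_{I_m+V}$. After renumbering, $\Gamma_{12}\ne0$. We use the covariant Hermite polynomials $H_r=(-\partial)^r\varphi/\varphi$ and $H_k[a]=(-a\cdot\nabla)^k\varphi/\varphi$, for which

$$\int H_k[a]H_k[b]\,\varphi=k!\,(a^T\Gamma b)^k.\tag{5.3}$$

For even $k>2q+1$, put

$$Y(\tau)=H_k[e_1+\tau e_2]=\sum_j\binom kj\tau^jH_{(k-j,j,0,\dots,0)}.$$

We first work with the unbounded source density $(1+\varepsilon\mathrm{He}_k(s_1))\phi_{I_m}(s)$, where $\mathrm{He}_k$ is the ordinary monic Hermite polynomial. For small $\varepsilon>0$, it is at least $\phi_{I_m}/2$, so $p\ge\varphi/2$. Its moments of order below $k$ are standard Gaussian.

Take $B=e_2e_1^T-e_1e_2^T$. The derivative of the source density along this rotation is $\varepsilon k\,\mathrm{He}_{k-1}(s_1)s_2\phi_{I_m}$. Hence

$$up=\varepsilon Y'(0)\varphi.$$

*An upper bound for the numerator.* Let $\mathcal J=\{1,\dots,q\}\cup\{k-q,\dots,k-1\}$ and $\tau_0=-\Gamma_{12}/\Gamma_{22}$. With $(TY)(\tau)=Y(\tau/2)$, define

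$$X=\frac1{\tau_0}\Big(\prod_{j\in\mathcal J\setminus\{1\}}\frac{T-2^{-j}}{2^{-1}-2^{-j}}\,Y\Big)(\tau_0).$$

This is a combination of the $Y(2^{-l}\tau_0)$, $0\le l<2q$, with coefficients bounded independently of $k$. Each vector $e_1+2^{-l}\tau_0e_2$ is strictly shorter than $e_1$ in the metric $\Gamma$. By (5.3), there is $\lambda<1$, independent of $k$, such that

$$\int X^2\varphi\le K\,k!\,(\lambda\Gamma_{11})^k.$$

By construction, $Y'(0)-X$ contains only terms with $j\notin\mathcal J$. Define $g$ by $gp=\varepsilon(Y'(0)-X)\varphi$. Then $g$ is a linear combination of functions $E[a_1(s_1)a_2(s_2)|y]$, with

$$a_1=\mathrm{He}_{k-j}/(1+\varepsilon\mathrm{He}_k),\qquad a_2=\mathrm{He}_j,\qquad j\notin\mathcal J.$$

Each of $j$ and $k-j$ is zero or exceeds $q$. Therefore

$$E\big[a_i(s_i)(s_i^l-Es_i^l)\big]=0,\qquad1\le l\le q.\tag{5.4}$$

Also, $p\ge\varphi/2$ gives

$$\|u-g\|^2\le K\varepsilon^2k!\,(\lambda\Gamma_{11})^k.\tag{5.5}$$

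*A lower bound for the denominator.* Let $\omega$ be the component of $Y'(0)$ orthogonal in $L^2(\varphi)$ to all $H_k[e_i]$. Write $e_2=ae_1+e'$ with $e_1^T\Gamma e'=0$. Modulo $H_k[e_1]$, the function $Y'(0)$ equals $\frac d{d\tau}H_k[e_1+\tau e']$ at $\tau=0$. By (5.3), this derivative has squared norm $k!\,k\,\Gamma_{11}^{k-1}e'^T\Gamma e'$.

Its correlations with the $H_k[e_i]$, and the correlations between distinct $H_k[e_i]$, tend to zero as $k\to\infty$, again by (5.3). Hence, for large $k$,

$$\int\omega^2\varphi\ge K^{-1}k!\,\Gamma_{11}^k.$$

The covariant and contravariant Hermite polynomials of $\varphi$ are biorthogonal. So $\omega$ is a combination of contravariant ones with mixed indices of degree $k$. These are the $\chi_r$ of Section 3 at $\varepsilon=0$. Let $\chi$ be the same combination of the $\chi_r$ at $\varepsilon>0$. As $\varepsilon\to0$,

$$\frac{\langle\chi,u\rangle^2}{\varepsilon^2\|\chi\|^2}\longrightarrow\int\omega^2\varphi.\tag{5.6}$$

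*Passage to bounded sources.* Multiply each marginal density by $(a_N+b_Ns^2)1_{|s|\le N}$, choosing the constants to preserve its mass and variance. The new laws are admissible for large $N$. Since the tails are Gaussian, the multipliers lie in $[0,2]$ and converge pointwise to one.

Restore (5.4) by adding to each $a_i$ a polynomial of degree at most $q$. Its coefficients tend to zero as $N\to\infty$. Now $a_i$ is bounded on the support, so $a_i\kappa_i$ is a linear combination of two admissible marginals with the same first $q$ moments as $\kappa_i$. Hence $g\perp\mathcal E^{(q)}$, and

$$\|\Pi_{\mathcal E^{(q)}}u\|\le\|u-g\|.$$

Since $u=E[\zeta^TWBs|y]$, the right side converges to the norm in (5.5) by dominated convergence.

For the truncated law, $\chi\perp\mathcal N$, so $J_{\rm cum}\ge\langle\chi,u\rangle^2/\|\chi\|^2$. This lower bound depends continuously on finitely many source moments. Letting $N\to\infty$ and then $\varepsilon\to0$, (5.5) and (5.6) bound the infimum by $K\lambda^k$. Finally, let $k\to\infty$. □

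## 6 Discussion

Theorem 1 suggests where the information goes. Every element of $\mathcal E$ remains unbiased for bounded sources that satisfy only $E[s_i|s_{-i}]=0$. Estimating functions therefore cannot use the part of independence that goes beyond mean independence. In the noise-free model, Kawanabe and Müller (2005) used this robustness to handle dependent variances. Mesters and Zwiernik (2022) and Ribot, Seigal and Zwiernik (2025) studied identifiability under related assumptions. Our results show that this robustness has a cost in variance once Gaussian noise is present.

For diagonal $V$, the unused statistics are the products $\rho_i\rho_j$ in Theorem 5. The worst case in (5.2) is approached by sparse sources, and its loss vanishes with the noise. For non-diagonal $V$, the worst-case efficiency is zero at every noise level. The sources used to prove this are nearly Gaussian, so both informations are small, and the theorem concerns their ratio.

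The exact classification in Theorem 2 uses bounded supports and unbiasedness for all zero-mean sources. We have not proved it for unbounded sources or for the larger class of estimating functions available when the variances are fixed. For that larger class, Theorem 6 still rules out any positive guarantee of efficiency when $V$ is not diagonal.
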